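# RATES OF CONVERGENCE IN DETECTING PHASE TRANSITION FOR GIBBS MEASURES

Claude

*Autonomous unpublished manuscript*

Comets (1997) showed that block frequencies in one sample of a finite state Gibbs field on $[-n,n]^d$ consistently estimate a truncation of the large deviation rate function. We prove an explicit finite sample version of his theorem, for all absolutely summable, translation invariant interactions and in every phase. When $d\ge2$ and the influence of boundary conditions is of surface order, as it is for finite range interactions, the error away from the endpoints of the domain is $O((\ln n)^{-1/d})$. Under the same conditions, a data driven block size removes the truncation, with error of order $(\tau/\ln n)^{1/d}+(\ln n)^{-1/(d-1)}$ where the rate function equals $\tau$. For the magnetization of binary spins and $\tau\in[0,1]$, no estimator improves on this order uniformly over a class defined by a sufficiently large bound on the boundary influence, with no bound on the range.

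*Key words and phrases.* Gibbs measures, phase transition, large deviations, Erdős–Rényi laws, minimax rates.

**1. Introduction.** A sample of a Gibbs field looks like a single phase, but its atypical small windows carry information about the other phases. Comets (1994) made this precise through Erdős–Rényi laws. Comets (1997), Theorem 3.1, then showed how to recover the rate function $I_f$ of a local observable $f$ by counting the windows in which the average of $f$ exceeds a given value. The zeros of $I_f$ are the means of $f$ in the stationary phases, so coexistence appears as an interval of zeros.

That theorem gives consistency only. It provides no error bound, it concerns one function $f$ fixed in advance, it recovers $I_f$ only up to a level $t$ chosen by the user, and it excludes the endpoints of the domain of $I_f$. Without an error bound one cannot say how small the estimate must be to count as zero.

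Sharper results are known under weak dependence. Deheuvels, Devroye and Lynch (1986) found the exact rate in the Erdős–Rényi law for independent variables, and Chazottes and Collet (2005) treated expanding maps. Abadi, Chazottes, Redig and Verbitskiy (2004) studied rare patterns in mixing Gibbs fields. Estimators of rate functions for independent or mixing sequences are analyzed by Duffy and Metcalfe (2005), Duffy and Williamson (2015) and Rohwer, Angeletti and Touchette (2015). These hypotheses do not cover general Gibbs fields at coexistence or criticality, and we know of no rate of convergence in that generality.

In this paper we bound the error of Comets' estimator, with explicit constants and no mixing assumption. The state space is finite and the interaction is translation invariant and absolutely summable. The bound holds on a single event for all block sizes and local observables, so both may be chosen from the data.

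Suppose that $d\ge2$ and that the boundary influence is of surface order. Away from the endpoints we then obtain the rate $(\ln n)^{-1/d}$, and also a version of the estimator with no parameter $t$. The latter separates zeros of $I_f$ from values of order $(\ln n)^{-1/(d-1)}$. Perturbations of the Ising model, with range growing with $n$, show that neither order can be improved uniformly by any estimator. At the endpoints we prove convergence after a vanishing shift of the argument, and we show that the unshifted statement conjectured in Remark 5.3 of Comets (1997) fails at the left endpoint.

The main step is a lower bound for large deviation probabilities with an error of the order of the boundary influence. Cramér's change of measure is usually followed by a law of large numbers, which is unavailable at coexistence. We use instead an exchange of pieces between two independent copies of the tilted field. Decoupling of blocks is classical, and the comparison of block counts with binomial variables follows Comets (1997).

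Sections 2 and 3 contain the definitions and the results. Section 4 gives the large deviation bounds, and Section 5 turns them into bounds on frequencies. The lower bound for arbitrary estimators is proved in Section 6. Section 7 gives two examples.

**2. Gibbs measures and boundary influence.** Let $\mathscr X_0$ be a set with $q$ elements, $2\le q<\infty$, and let $\mathscr X=\mathscr X_0^{\mathbb Z^d}$, with shifts $\theta_i$. We write $x_\Lambda\vee z$ for the configuration that agrees with $x$ on $\Lambda$ and with $z$ elsewhere. An *interaction* is a translation invariant family $\Phi=(\Phi_A)$, indexed by finite nonempty sets, such that $\Phi_A$ depends only on $x_A$ and

$$\sum_{A\ni0}\|\Phi_A\|_\infty<\infty. \tag{2.1}$$

Its specification is

$$\Pi_\Lambda(x_\Lambda|z)=Z_\Lambda(z)^{-1}\exp\sum_{A\cap\Lambda\ne\varnothing}\Phi_A(x_\Lambda\vee z).$$

Let $\mathscr G$ be the set of Gibbs measures, that is, of random fields with these conditional distributions, and let $\mathscr G_s$ be the set of stationary ones.

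The *boundary influence* at scale $k$ is

$$b_k=\sup\ \ln\frac{\Pi_\Lambda(x_\Lambda|z)}{\Pi_\Lambda(x_\Lambda|z')}, \tag{2.2}$$

where the supremum is over all $x,z,z'$ and all rectangular boxes $\Lambda$ with sides at most $k$. Consider the sum of the terms $\Phi_A$ for which $A$ meets both $\Lambda$ and $\Lambda^c$. If its oscillation in $x_\Lambda$ is at most $\omega$ for every $z$, then the logarithm in (2.2) is at most $2\omega$. Hence $b_k=o(k^d)$ always, and $b_k=O(k^{d-1})$ if $\sum_{A\ni0}\operatorname{diam}(A)\|\Phi_A\|_\infty<\infty$.

We denote by $\mathscr C_B$ the class of interactions such that

$$b_k\le Bk^{d-1}\quad\text{for all }k,\qquad \Pi_{\{0\}}(x_0|z)\ge e^{-B}\quad\text{for all }x_0,z.$$

Every finite range interaction belongs to some $\mathscr C_B$. The class itself places no bound on the range.

**3. Estimating the rate function.** We observe a sample of $P\in\mathscr G$ in $\Lambda_n=[-n,n]^d$, and we put $N=|\Lambda_n|$. Let $f$ be a nonconstant real function depending only on $x_W$, where $W\subset\Lambda_r$, and let $S_\Lambda=\sum_{i\in\Lambda}f\circ\theta_i$.

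The averages $S_{\Lambda_n}/N$ obey a large deviation principle with a convex, lower semicontinuous rate function $I_f$, the same for all $P\in\mathscr G$ (see Section 4). Its domain is the compact interval $[y_-,y_+]$ of means of $f$ under stationary random fields. Its zero set is

$$A_f=\Big\{\int f\,dQ;\ Q\in\mathscr G_s\Big\}.$$

For $k+2r\le n$, let $\mathscr D$ be the family of cubes $\Lambda$ of side $k$ with $\Lambda+W\subset\Lambda_n$. Its cardinality $m$ satisfies $2^{-d}N\le(n+2)^d\le m\le N$. Put

$$M'(y)=|\{\Lambda\in\mathscr D;\ S_\Lambda\ge k^dy\}|,\qquad M(y)=(M'(y)\vee1)\wedge(m-1),$$

$$\hat I_k(y)=-k^{-d}\ln\left\{\frac{M(y)}m\Big[1-\frac{M(y)}m\Big]\right\},\qquad t_k=k^{-d}\ln m.$$

The statistic in formula (3.3) of Comets (1997) is $-\hat I_k(y)/t_k$, with $k=2l(n)+1$. In this notation his theorem says that, for a finite range interaction and $k^d\sim t^{-1}\ln N$, one has $\hat I_k(y)\to I_f(y)\wedge t$ almost surely when $y\ne y_\pm$.

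To state our main result, set

$$\varepsilon=\frac{24d(r+1)}k(\max f-\min f),\qquad 
\delta=\frac{4b_k+|\Lambda_r|\ln q+\ln(384\,k^{3d+1}\ln N)}{k^d}.$$

THEOREM 3.1. *Assume (2.1), and let $P\in\mathscr G$ and $n\ge1$. There is an event $\Omega_n$ with $P(\Omega_n)\ge1-N^{-2}$ on which*

$$\min\Big\{\inf_{|y'-y|\le\varepsilon}I_f(y'),\,t_k\Big\}-\delta\ \le\ \hat I_k(y)\ \le\ \min\Big\{\sup_{|y'-y|\le\varepsilon}I_f(y'),\,t_k\Big\}+\delta \tag{3.1}$$

*holds for all $k\ge1$ and $r\ge0$ with $k+2r\le n$, all $W\subset\Lambda_r$, all nonconstant $f$ depending only on $x_W$, and all $y\in\mathbb R$.*

By the Borel–Cantelli lemma, $\Omega_n$ occurs almost surely for all large $n$. Since it does not depend on $f$, one may search the sample for an observable that separates the phases. When $k^d$ is of order $\ln N$, both errors tend to zero for bounded observables of range $r=o(k)$.

COROLLARY 3.1. *Assume (2.1). Fix $P\in\mathscr G$, $f$ and $t>0$, and let $k=k(n)$ satisfy $k^d\sim t^{-1}\ln N$, so that $t_k\to t$. The following hold almost surely.*

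(i) *If $F\subset\mathbb R$ is closed and contains neither $y_-$ nor $y_+$, then*

$$\sup_{y\in F}|\hat I_k(y)-I_f(y)\wedge t_k|=O\big(k^{-1}+k^{-d}(b_k+\ln k)\big).$$

*For $\Phi\in\mathscr C_B$ this is $O((\ln n)^{-1/d})$ if $d\ge2$ and $O(\ln\ln n/\ln n)$ if $d=1$, with a constant depending on $\Phi$ only through $B$.*

(ii) *If $y_-<y_+$, then $\sup|\hat I_k-I_f\wedge t|\to0$, the supremum being taken over $[y_-+\varepsilon,\,y_+-\varepsilon]$. In particular, $\hat I_k(y_\pm\mp\varepsilon)\to I_f(y_\pm)\wedge t$.*

Section 7 shows that both rates in (i) are attained for independent spins, and that the shift in (ii) cannot be omitted at $y_-$.

Large blocks reduce the error but lower the truncation level $t_k$. This suggests enlarging the blocks, separately for each $y$, until the relevant frequency has dropped to $N^{-1/2}$. Let $\kappa(y)$ be the least integer $k\in[(\ln N)^{1/(2d)},\,n-2r]$ such that $k^d\hat I_k(y)\ge\frac12\ln N$, with $\kappa(y)=\infty$ if there is none. For $d\ge2$ define

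$$I_n^*(y)=\frac{\ln N}{2\kappa(y)^d},\qquad 
\rho_n(\tau)=\Big(\frac\tau{\ln N}\Big)^{1/d}+\Big(\frac1{\ln N}\Big)^{1/(d-1)}.$$

The estimator $I_n^*$ uses neither $t$ nor any knowledge of $\Phi$.

THEOREM 3.2. *Let $d\ge2$, fix $B$ and $f$, and let $F$ be a compact subset of $(y_-,y_+)$. There are constants $C,C',n_0$ such that, for all $\Phi\in\mathscr C_B$, $P\in\mathscr G$ and $n\ge n_0$, we have on $\Omega_n$*

$$|I_n^*(y)-I_f(y)|\le C\rho_n(I_f(y)),\qquad y\in F, \tag{3.2}$$

*and, for every $\eta\ge C'(\ln N)^{-1/(d-1)}$,*

$$A_f\cap F\ \subset\ \{y\in F;\ I_n^*(y)\le\eta\}\ \subset\ \{y\in F;\ I_f(y)\le2\eta\}. \tag{3.3}$$

Thus the estimate is most accurate near the zeros of $I_f$, where accuracy matters for detecting coexistence. The block size $(\ln n)^{1/(d-1)}$ behind (3.3) is the upper limit of the range of sizes in Theorem 5.3 of Comets (1997). Our last result shows that $\rho_n$ is the right order.

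THEOREM 3.3. *Let $d\ge2$, $\mathscr X_0=\{-1,1\}$ and $f(x)=x_0$. There are positive constants $B,c,C,n_0$, depending only on $d$, with the following property. For all $n\ge n_0$ and $\tau\in[0,1]$ there are finite range interactions $\Phi^0,\Phi^1\in\mathscr C_B$, with rate functions $I_f^0,I_f^1$ and stationary Gibbs measures $P^0,P^1$, such that*

$$I_f^0(0)=\tau,\qquad c\rho_n(\tau)\le I_f^1(0)-\tau\le C\rho_n(\tau),$$

*and the restrictions of $P^0$ and $P^1$ to $\Lambda_n$ are within $C/N$ in total variation. When $\tau=0$, $\Phi^0$ is a zero field Ising model with coexisting phases.*

*Consequently, under one of the two measures, any estimator of $I_f(0)$ based on $x_{\Lambda_n}$ errs by at least $c\rho_n(\tau)/2$ with probability at least $1/2-C/N$.*

Taking $0<\tau<t$, we see that in this setting Comets' estimator has the minimax rate over $\mathscr C_B$. Taking $\tau=0$, we see that no test can uniformly separate $0\in A_f$ from $I_f(0)\ge c(\ln N)^{-1/(d-1)}$, whereas (3.3) does so with a larger constant. The range of $\Phi^1$ grows with $n$. The theorem says nothing about interactions of known range, for which parametric methods are available.

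**4. Entropy and large deviations in a finite box.** We first recall some standard facts; see Georgii (2011), Chapter 15, and Föllmer and Orey (1988). Put $\phi=\sum_{A\ni0}\Phi_A/|A|$. The relative entropy rate of a stationary field $Q$ with respect to $P\in\mathscr G$ is

$$I(Q)=p(\phi)-H(Q)-\int\phi\,dQ,\qquad p(\phi)=\max_Q\Big\{H(Q)+\int\phi\,dQ\Big\}, \tag{4.1}$$

where $H$ is the entropy rate. The functional $I$ is bounded and vanishes exactly on $\mathscr G_s$, and $I_f(y)=\min\{I(Q);\ \int f\,dQ=y\}$. Along any sequence of cubes with sides tending to infinity,

$$|\Lambda|^{-1}\ln\int e^{uS_\Lambda}\,dP\ \to\ \lambda(u)=p(\phi+uf)-p(\phi), \tag{4.2}$$

and $I_f$ is the Legendre transform of $\lambda$.

In particular, $I_f$ is continuous on $[y_-,y_+]$. For $\Phi\in\mathscr C_B$ we have $P(x_\Lambda)\ge e^{-B|\Lambda|}$, so that $0\le I_f\le B$ on this interval. We also use the monotone functions

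$$I^+(y)=\inf_{y'\ge y}I_f(y')=\sup_{u\ge0}\{uy-\lambda(u)\},\qquad I^-(y)=\inf_{y'\le y}I_f(y').$$

For the rest of this section, fix $k$ and assume $0\le f\le1$. Let $g=\lfloor kf\rfloor/k$, fix a constant configuration $\bar z$, and define, for cubes $\Lambda$ of side $k$,

$$T_\Lambda(x)=\sum_{i\in\Lambda}g\big(\theta_i(x_\Lambda\vee\bar z)\big),\qquad \sigma=4d(r+1)k^{d-1}.$$

Then $T_\Lambda$ depends only on $x_\Lambda$ and takes values in $[0,k^d]$. At most $2drk^{d-1}$ sites $i\in\Lambda$ have $i+\Lambda_r\not\subset\Lambda$. Therefore

$$|S_\Lambda-T_\Lambda|\le(2dr+1)k^{d-1}\le\sigma. \tag{4.3}$$

Let $D=\{1,\dots,k\}^d$, $T=T_D$ and $\mu=\Pi_D(\cdot|\bar z)$, and put

$$\lambda_k(u)=\ln\int e^{uT}d\mu,\qquad \pi(s)=\mu(T\ge s).$$

By (2.2), the conditional law under $P$ of any translate of $D$, given its complement, is within a factor $e^{\pm b_k}$ of the translate of $\mu$.

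LEMMA 4.1. *For $u\ge0$ we have $|\lambda_k(u)-k^d\lambda(u)|\le b_k+u\sigma$.*

PROOF. Partition a cube $\Lambda'$ of side $jk$ into $j^d$ translates $\Lambda$ of $D$. By (4.3), $S_{\Lambda'}$ differs from $\sum T_\Lambda$ by at most $j^d\sigma$. Conditioning on the complements of the small cubes, one after another, gives

$$\Big|\ln\int e^{uS_{\Lambda'}}dP-j^d\lambda_k(u)\Big|\le j^d(b_k+u\sigma).$$

Divide by $j^d$ and use (4.2). □

The next lemma replaces the law of large numbers. A tilted measure may avoid the neighborhood of its own mean, but only at a cost of boundary order.

LEMMA 4.2. *Let $u\ge0$, $\nu=e^{uT-\lambda_k(u)}\mu$ and $a=\int T\,d\nu$. Put $c_k=\ln[(k+1)(k^d+1)^2]$. Then*

$$\nu(T\ge a-1)\ge(k^d+1)^{-1},\qquad \nu(T\le a+1)\ge(k^d+1)^{-1}, \tag{4.4}$$

$$\nu(|T-a|\le\sigma)\ge\exp\{-c_k-2b_k-u\sigma\}. \tag{4.5}$$

PROOF. We have $0=\int(T-a)\,d\nu\le k^d\nu(T\ge a-1)-\nu(T<a-1)$. This gives the first bound in (4.4), and the second is symmetric.

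For $0\le j\le k$ let $D^j=\{i\in D;\ i_1\le j\}$. Given $x,x'\in\mathscr X_0^D$, let $(w_j,w_j')$ be the pair obtained from $(x,x')$ by exchanging the two configurations on $D^j$. Thus $w_0=x$ and $w_k=x'$. For each $j$, the map $(x,x')\mapsto(w_j,w_j')$ is a bijection.

Write $\mu$ as its marginal on $D\setminus D^j$ times the kernel $\Pi_{D^j}$. Two applications of (2.2) give

$$\mu(x)\mu(x')\le e^{2b_k}\mu(w_j)\mu(w_j').$$

In $T(x)+T(x')-T(w_j)-T(w_j')$, all terms cancel except those at the sites with $j-r<i_1\le j+r$. This quantity is therefore at most $4rk^{d-1}\le\sigma$, and

$$\nu(x)\nu(x')\le e^{2b_k+u\sigma}\nu(w_j)\nu(w_j'). \tag{4.6}$$

Also $|T(w_{j+1})-T(w_j)|\le(2r+1)k^{d-1}\le\sigma$. Suppose that $T(x)\le a+1$ and $T(x')\ge a-1$. Then the first $j$ with $T(w_j)\ge a-\sigma$ exists and satisfies $|T(w_j)-a|\le\sigma$. By (4.4) and (4.6),

$$(k^d+1)^{-2}\le\sum_{j=0}^k\ \sum_{x,x':\,|T(w_j)-a|\le\sigma}\nu(x)\nu(x')\le(k+1)e^{2b_k+u\sigma}\nu(|T-a|\le\sigma).\qquad\square$$

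PROPOSITION 4.1. *For every real $s$,*

$$k^dI^+\Big(\frac{s-\sigma}{k^d}\Big)-b_k\ \le\ -\ln\pi(s)\ \le\ k^dI^+\Big(\frac{s+4\sigma}{k^d}\Big)+3b_k+c_k.$$

PROOF. For $u\ge0$, Lemma 4.1 gives

$$\ln\pi(s)\le\lambda_k(u)-us\le k^d\lambda(u)-u(s-\sigma)+b_k.$$

Optimizing over $u$ proves the first inequality. For the second, put $a=s+\sigma$ and distinguish three cases.

If $a\le\int T\,d\mu$, then (4.4) with $u=0$ gives $\pi(s)\ge(k^d+1)^{-1}$. This suffices, since $I^+\ge0$.

If $a\ge\max T$, then Lemma 4.1 gives $k^d\lambda(u)\le u(a+\sigma)+b_k$ for $u\ge0$. Hence $I^+((a+3\sigma)/k^d)=\infty$, and there is nothing to prove.

In the remaining case there is $u>0$ for which the tilted measure $\nu$ has mean $a$. By (4.5) and Lemma 4.1,

$$\begin{aligned}
\ln\pi(s)&\ge\lambda_k(u)-u(a+\sigma)+\ln\nu(|T-a|\le\sigma)\\
&\ge k^d\lambda(u)-u(a+3\sigma)-3b_k-c_k\\
&\ge-k^dI^+\big((s+4\sigma)/k^d\big)-3b_k-c_k.\qquad\square
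\end{aligned}$$

REMARK 4.1. The tilt $u$ may be very large near the endpoints of the domain. Every error proportional to $u$ has been absorbed into the argument of $I^+$, which is why the bounds are uniform in $s$.

**5. Estimates based on frequencies.** Let $K(s)=|\{\Lambda\in\mathscr D;\ T_\Lambda\ge s\}|$. Put $R=q^{|\Lambda_r|}$ and $\xi=6R\ln N$.

LEMMA 5.1. *There is an event $\Omega_n$ with $P(\Omega_n)\ge1-N^{-2}$ on which*

$$\big|\ln(K(s)\vee1)-\ln(m\pi(s)\vee1)\big|\le b_k+\ln(4k^d\xi)$$

*for all $k,r,W$ as in Theorem 3.1, all $f$ with values in $[0,1]$ depending only on $x_W$, and all integers $s$.*

PROOF. Only $1\le s\le k^d$ needs attention, since otherwise $K(s)=m\pi(s)$. Sorting the cubes by their position modulo $k$ splits $\mathscr D$ into at most $k^d$ families of disjoint cubes. Consider a family of $m'$ cubes, and let $K'$ be its contribution to $K(s)$.

Given the complement of one of these cubes, the event $T_\Lambda\ge s$ has probability between $e^{-b_k}\pi(s)$ and $e^{b_k}\pi(s)$. Successive conditioning gives

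$$\int e^{K'}dP\le\exp\{2m'e^{b_k}\pi(s)\},\qquad \int e^{-K'}dP\le\exp\{-\tfrac12m'e^{-b_k}\pi(s)\}.$$

Hence, with probability at least $1-2e^{-\xi}$,

$$\tfrac12m'e^{-b_k}\pi(s)-\xi\le K'\le2m'e^{b_k}\pi(s)+\xi. \tag{5.1}$$

These inequalities involve $f$ only through its rounding $g$. For given $k$ and $r$, the number of pairs $(W,g)$ is at most $2^{|\Lambda_r|}(k+1)^R\le N^{2R}$. There are at most $N$ families and at most $N$ values of $s$. Since $R\ge2$, the probability that some inequality (5.1) fails is at most $2N^{2-4R}\le2N^{-6}$. Summing over the at most $N^2$ pairs $(k,r)$ gives at most $N^{-2}$. Let $\Omega_n$ be the event that none fails.

On $\Omega_n$, adding (5.1) over the families yields

$$K(s)\le2e^{b_k}m\pi(s)+k^d\xi,\qquad m\pi(s)\le2e^{b_k}(K(s)+k^d\xi).$$

The claim follows because $k^d\xi\ge1$. □

PROOF OF THEOREM 3.1. By an increasing affine change of $f$ and $y$, we may assume $\min f=0$ and $\max f=1$. Then $\varepsilon=6\sigma/k^d$. Let $G$ be either $M'(y)$ or the number of cubes in $\mathscr D$ with $S_\Lambda>k^dy$. With $s=\lfloor k^dy\rfloor$, (4.3) gives

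$$K(s+2\sigma)\le G\le K(s-\sigma).$$

Note that $-\ln[(m\pi\vee1)/m]=(-\ln\pi)\wedge\ln m$. Lemma 5.1 and Proposition 4.1 therefore show that, on $\Omega_n$,

$$I^+(y-\varepsilon)\wedge t_k-\delta'\ \le\ -k^{-d}\ln\frac{G\vee1}m\ \le\ I^+(y+\varepsilon)\wedge t_k+\delta', \tag{5.2}$$

where $k^d\delta'=4b_k+c_k+\ln(4k^d\xi)$. Since $e^{c_k}\le8k^{2d+1}$, we have $\delta'+k^{-d}\ln2\le\delta$.

Now apply (5.2) to $1-f$ and $1-y$, with the strict inequality in the count. This gives the same bounds for $G=m-M'(y)$, with $I^-(y+\varepsilon)$ on the left and $I^-(y-\varepsilon)$ on the right.

From the definition of $M$,

$$M\wedge(m-M)=(M'\vee1)\wedge((m-M')\vee1).$$

The product $(M/m)(1-M/m)$ lies between $1/2$ and $1$ times $[M\wedge(m-M)]/m$. So $\hat I_k(y)$ is within $k^{-d}\ln2$ of the larger of the two quantities just estimated.

Finally, $I_f$ is nonincreasing to the left of $A_f$ and nondecreasing to its right. Hence

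$$I^+(y-\varepsilon)\vee I^-(y+\varepsilon)=\inf_{|y'-y|\le\varepsilon}I_f(y'),\qquad 
I^+(y+\varepsilon)\vee I^-(y-\varepsilon)=\sup_{|y'-y|\le\varepsilon}I_f(y'),$$

and (3.1) follows. □

PROOF OF COROLLARY 3.1. Here $\varepsilon=O(1/k)$ and $\delta=O(k^{-d}(b_k+\ln k))$. Let $2\eta>0$ be the distance from $F$ to $\{y_-,y_+\}$, and take $n$ so large that $\varepsilon\le\eta$.

For $y\in F$ outside the domain, both the infimum and the supremum in (3.1) are infinite. For $y\in F$ inside it, we use that a convex function with values in $[0,B]$ on $[y_-,y_+]$ is $B/\eta$-Lipschitz on $[y_-+\eta,y_+-\eta]$. For general $\Phi$, replace $B$ by $\sup I$. This proves (i).

Part (ii) follows from (3.1) and the uniform continuity of $I_f$ on $[y_-,y_+]$. □

PROOF OF THEOREM 3.2. Put $\ell=\ln N$ and $k_0=\lceil\ell^{1/(2d)}\rceil$. Fix $y\in F$ and let $\tau=I_f(y)\le B$. Throughout, $n$ is large in terms of $d,q,B,f,F$.

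For $k\ge k_0$ we have $\ln(k\ell)\le(2d+1)\ln k$, so $\delta=O(1/k)$. Theorem 3.1 and the Lipschitz bound just used give a constant $C_1$ such that, on $\Omega_n$,

$$\big|k^d\hat I_k(y)-(k^d\tau)\wedge\ln m\big|\le C_1k^{d-1},\qquad k_0\le k\le n-2r.$$

Let $k_1=\lfloor(\ell/(8C_1))^{1/(d-1)}\rfloor$. Then $k_0<k_1\le n-2r$. For $k_0\le k\le k_1$ the error above is at most $\ell/8$, while $\ln m>3\ell/4$. For these $k$ we deduce

$$k^d\hat I_k(y)\ge\ell/2\ \Longrightarrow\ k^d\tau\ge\ell/2-C_1k^{d-1}\ge3\ell/8, \tag{5.3}$$

$$k^d\hat I_k(y)<\ell/2\ \Longrightarrow\ k^d\tau\le\ell/2+C_1k^{d-1}\le5\ell/8. \tag{5.4}$$

As $k_0^dB<3\ell/8$, (5.3) shows that $\kappa=\kappa(y)>k_0$.

If $\kappa>k_1$, apply (5.4) with $k=k_1$. Both $\tau$ and $I_n^*(y)$ are then at most $\ell/k_1^d=O(\ell^{-1/(d-1)})$, and (3.2) holds.

If $\kappa\le k_1$, apply (5.3) with $k=\kappa$ and (5.4) with $k=\kappa-1$. We get

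$$(1-1/\kappa)^d\tau-C_1/\kappa\le I_n^*(y)\le\tau+C_1/\kappa,\qquad \frac1\kappa\le\Big(\frac{8\tau}{3\ell}\Big)^{1/d}.$$

Thus $|I_n^*(y)-\tau|\le(dB+C_1)/\kappa$, which again gives (3.2).

For (3.3), observe that

$$\rho_n(\tau)/\tau=(\tau^{d-1}\ell)^{-1/d}+(\tau^{d-1}\ell)^{-1/(d-1)}.$$

We can therefore choose $C'\ge C$ such that $C\rho_n(\tau)\le\tau/2$ whenever $\tau\ge C'\ell^{-1/(d-1)}$. Then $I_f(y)=0$ implies $I_n^*(y)\le\eta$, and $I_f(y)>2\eta$ implies $I_n^*(y)>\eta$. □

**6. A lower bound for all estimators.** We use Le Cam's two point method. The first model is a low temperature Ising model. The second adds a weak interaction of Kac type [see Lebowitz and Penrose (1966)], which acts only on droplets too large to occur in the sample.

Let $P_h$ be the plus state of the Ising model with interaction $\beta x_ix_j$ on nearest neighbor pairs and field term $hx_i$, $h\ge0$. Let $\Pi^0$ be its specification. We use the FKG inequality and the resulting monotonicity in the field, the boundary condition and the volume; see Friedli and Velenik (2017), Chapter 3.

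We also use the Peierls estimate, in the following form. In a box with plus boundary condition, the plaquettes separating unlike neighbors split into connected contours. Each contour $\gamma$ is the boundary of a unique finite set $V(\gamma)$, and each minus spin belongs to some $V(\gamma)$. When $h=0$, given distinct contours $\gamma_1,\dots,\gamma_j$ all occur with probability at most $\exp\{-2\beta\sum|\gamma_i|\}$. The number of contours of a given size with $0\in V(\gamma)$ grows at most exponentially, so we can fix $\beta=\beta(d)$ with

$$\sum_{\gamma:\,0\in V(\gamma)}e^{(1-2\beta)|\gamma|}\le\frac18. \tag{6.1}$$

In particular, $\int x_0\,dP_0\ge3/4$.

The next lemma collects known estimates in the uniform form that we need. The surface order bound in (a) goes back to Schonmann (1987). The argument for (b) is standard; see Georgii, Häggström and Maes (2001).

LEMMA 6.1. *Let $d\ge2$ and $h\ge0$.*

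(a) *For a cube $D$ of side $L$, we have $P_h(S_D<L^d/2)\le\exp\{-(L^{d-1}+hL^d)/8\}$.*

(b) *For $\Delta=\Lambda_{2n}$ and $i\in\Lambda_n$, we have $\Pi^0_\Delta(x_i=1|+)-P_h(x_i=1)\le2de^{-n}$.*

PROOF. Contour estimates are made in a finite box and passed to the limit.

(a) First let $h=0$. Let $Y$ be the number of minus spins in $D$, and put $a_\gamma=|V(\gamma)\cap D|/L$. Each line parallel to the first axis that meets $V(\gamma)$ crosses $\gamma$, so $a_\gamma\le|\gamma|$. Also $Y/L$ is at most the sum of $a_\gamma$ over the contours present. Expanding $\prod(1+(e^{a_\gamma}-1))$ and using the Peierls estimate and (6.1), we obtain

$$\ln\int e^{Y/L}dP_0\le\sum_\gamma(e^{a_\gamma}-1)e^{-2\beta|\gamma|}\le\sum_\gamma a_\gamma e^{(1-2\beta)|\gamma|}\le L^{d-1}/8.$$

The event $S_D<L^d/2$ is the event $Y>L^d/4$. Its $P_0$-probability is thus at most $e^{-L^{d-1}/8}$.

For $h>0$, $P_h$ dominates the probability measure proportional to $e^{hS_D}P_0$. By Jensen's inequality, the normalizing constant is at least $e^{3hL^d/4}$. Hence

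$$P_h(S_D<L^d/2)\le e^{-hL^d/4}\,P_0(S_D<L^d/2),$$

which proves (a).

(b) Let $J$ be the set of sites joined to $\Delta^c$ by a nearest neighbor path of minus spins, including the minus sites of $\Delta^c$. Let $G$ be the set of sites of $\Delta$ with no neighbor in $J$. The event $G=G_0$ is determined by the spins outside $G_0$, and it forces all exterior neighbors of $G_0$ to be plus. Conditioning on $G$ and using monotonicity in the volume gives

$$P_h(x_i=1)\ge P_h(i\in G)\,\Pi^0_\Delta(x_i=1|+).$$

If $i\notin G$, one of its $2d$ neighbors starts a minus path of diameter at least $n$. This event is decreasing, so it suffices to bound its probability for $h=0$. A minus path crosses no contour, so it lies in a single $V(\gamma)$. That set meets at least $n$ parallel coordinate hyperplanes, and hence $|\gamma|\ge n$. By (6.1), $P_h(i\notin G)\le2de^{-n}$. □

PROOF OF THEOREM 3.3. *The first model.* Let $p(h)$ be the Ising pressure, an even convex function of $h$. By (4.2), the rate function at field $h\ge0$ takes at $0$ the value

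$$\sup_u\{p(h)-p(h+u)\}=p(h)-p(0).$$

This is continuous in $h$, and it lies in $[3h/4,h]$ by (4.1) and $\int x_0\,dP_0\ge3/4$. Choose $h\in[\tau,4\tau/3]$ for which it equals $\tau$. Let $\Phi^0$ be the corresponding interaction, and let $P^0=P_h$.

*The second model.* Let $L$ be the least positive integer with $L^{d-1}+hL^d\ge16\ln N$. Then $1/L$ is bounded above and below by constant multiples of $\rho_n(\tau)$, and $L\le n$ for large $n$. For $D=\{1,\dots,L\}^d$, put

$$\chi=\big(\tfrac12-L^{-d}S_D\big)^+.$$

This function is decreasing, with values in $[0,3/2]$. By Lemma 6.1(a),

$$P^0(\chi>0)\le N^{-2}. \tag{6.2}$$

Define $\Phi^1$ by adding to $\Phi^0$ the term $-L^{-1}\chi\circ\theta_i$ on each cube $i+D$.

We check that both interactions are in $\mathscr C_B$ for $B=8d(\beta+1)$. Let $\Lambda$ be a box with sides at most $k$. The Ising bonds leaving $\Lambda$ contribute an oscillation of at most $4d\beta k^{d-1}$. Flipping one spin changes any partial sum of the added terms by at most $2/L$. At most $2dLk^{d-1}$ sites of $\Lambda$ belong to a translate of $D$ that meets $\Lambda^c$, so the added terms contribute at most $4dk^{d-1}$. The observation after (2.2) gives $b_k\le Bk^{d-1}$. Moreover, one flip changes the total energy by at most $4d\beta+5$, so the single site probabilities are at least $e^{-B}$.

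*Separation of the rate functions.* By (4.1), the relative entropy rates satisfy

$$I^1(Q)=I^0(Q)+L^{-1}\int\chi\,dQ+\zeta,\qquad \zeta=\max_Q\Big\{-I^0(Q)-L^{-1}\int\chi\,dQ\Big\}.$$

Clearly $\zeta\le0$. Taking $Q=P^0$ and using (6.2) gives $\zeta\ge-1/(4L)$. If $Q$ is stationary and $\int x_0\,dQ=0$, Jensen's inequality gives $1/2\le\int\chi\,dQ\le3/2$. Minimizing over such $Q$, we find

$$\tau+\frac1{4L}\le I_f^1(0)\le\tau+\frac3{2L}.$$

*Closeness of the samples.* In a finite box with plus boundary condition, the second model has an increasing density with respect to the first, and so dominates it by the FKG inequality. A limit point is a Gibbs measure for $\Phi^1$ that dominates $P^0$. Averaging its translates and taking another limit point, we obtain a stationary Gibbs measure $P^1$ that dominates $P^0$.

Let $\Delta=\Lambda_{2n}$, and let $E$ be the decreasing event that $\chi\circ\theta_i>0$ for some cube $i+D$ meeting $\Delta$. By (6.2),

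$$P^0(E)\le(4n+L)^dN^{-2}\le3^d/N.$$

The density of $\Pi^1_\Delta(\cdot|z)$ with respect to $\Pi^0_\Delta(\cdot|z)$ is proportional to a function that is at most $1$ everywhere and equal to $1$ off $E$. It is therefore at least $1$ off $E$. So the total variation distance between the two kernels is at most $\Pi^0_\Delta(E|z)$, which is a decreasing function of $z$.

Let $\tilde P=P^1\Pi^0_\Delta$ be obtained from $P^1$ by resampling $\Delta$ with the Ising kernel. Then

$$\|P^1-\tilde P\|_{\rm TV}\le\int\Pi^0_\Delta(E|z)\,dP^1(z)\le\int\Pi^0_\Delta(E|z)\,dP^0(z)\le3^d/N.$$

Since the kernel $\Pi^0_\Delta$ is monotone, $\tilde P$ dominates $P^0\Pi^0_\Delta=P^0$, and $\tilde P(x_i=1)\le\Pi^0_\Delta(x_i=1|+)$ for $i\in\Delta$. Couple $\tilde P$ and $P^0$ monotonically. By Lemma 6.1(b), the two configurations differ somewhere in $\Lambda_n$ with probability at most

$$\sum_{i\in\Lambda_n}\big[\tilde P(x_i=1)-P^0(x_i=1)\big]\le2dNe^{-n}.$$

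The restrictions of $P^0$ and $P^1$ to $\Lambda_n$ are thus within $C/N$.

Finally, the events that a given estimator is at distance less than $c\rho_n(\tau)/2$ from $I_f^0(0)$ and from $I_f^1(0)$ are disjoint. The $P^0$-probability of the first and the $P^1$-probability of the second therefore add up to at most $1+C/N$. This proves the last assertion. □

**7. Examples.** In both examples the spins are independent and uniform on $\{-1,1\}$, and $k^d\sim t^{-1}\ln N$.

EXAMPLE 7.1. The rates in Corollary 3.1(i) are attained for a fixed model. Let $d\ge2$ and $f(x)=(x_0+x_{e_1})/2$, where $e_1$ is the first basis vector. For a cube $D$ of side $k$,

$$\ln\int e^{uS_D}dP=k^d\ln\cosh u-\gamma k^{d-1},\qquad \gamma=\ln\cosh u-2\ln\cosh(u/2).$$

Take $u>0$, so that $\gamma>0$, and let $y=\tanh u$. Assume that $I_f(y)=uy-\ln\cosh u$ is less than $t$. Chebyshev's inequality gives

$$P(S_D\ge k^dy)\le\bar\pi:=\exp\{-k^dI_f(y)-\gamma k^{d-1}\}.$$

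The blocks split into at most $(k+1)^d$ families, within each of which the sums are independent. The argument for (5.1) shows that, almost surely for large $n$,

$$M'(y)\le2m\bar\pi+3(k+1)^d\ln N.$$

Since $m\bar\pi$ exceeds a positive power of $N$, we get $M(y)\le3m\bar\pi$ eventually. Therefore

$$\liminf_{n\to\infty}k\,[\hat I_k(y)-I_f(y)]\ge\gamma>0.$$

For $d=1$, take $f(x)=x_0$ and $0<y<1$ with $I_f(y)<t$. Stirling's formula allows $\bar\pi=Ck^{-1/2}e^{-kI_f(y)}$. The same argument gives $\hat I_k(y)-I_f(y)\ge(\ln k)/(2k)-O(1/k)$.

EXAMPLE 7.2. Let $f(x)=x_0$, $y=y_-=-1$ and $t>\ln2$. Every block average is at least $-1$, so $M'(y)=m$ and $\hat I_k(-1)\to t$. However, $I_f(-1)\wedge t=\ln2$.

Hence the convergence in Theorem 3.1 of Comets (1997) does not extend to the left endpoint, contrary to the conjecture in his Remark 5.3. The point $y=\min f$ must likewise be excluded from his Proposition 5.1. The cause is the nonstrict inequality in the definition of $M'$. Corollary 3.1(ii) gives a replacement that is valid at both endpoints whenever $y_-<y_+$. We do not know whether the shift can always be omitted at $y_+$.
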